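\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Momentum-Based Policy Gradient\\ with Second-Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHARP is a policy gradient method that corrects its momentum with a Hessian-vector product and finds an $\epsilon$-approximate stationary point from $O(\epsilon^{-3})$ trajectories. We give a short, self-contained proof of its convergence theorem. After division by the momentum weight, the gradient estimator has the form of a running mean with uniformly bounded inputs, whose sample count grows by at most one per iteration. The one-line induction that gives the variance of a sample mean then bounds the estimation error at every iteration. The proof keeps the original algorithm, schedules and assumptions, and it improves every constant in the original bound.
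\end{abstract}

\section{Introduction}

Policy gradient methods maximize the expected return of a parameterized policy using gradients estimated from sampled trajectories. These estimates are noisy, and plain stochastic gradient ascent needs $O(\epsilon^{-4})$ trajectories to bring the expected gradient norm below $\epsilon$. Variance reduction lowers the count to $O(\epsilon^{-3})$. The SHARP algorithm of \citet{sharp} attains this rate with two trajectories per iteration and no importance sampling. Its schedules depend neither on the problem constants nor on the number of iterations.

The analysis of a normalized momentum method such as SHARP has two parts. One shows that a step makes progress when the gradient estimate is accurate, and this is now known to take a few lines. The other shows that the estimate is accurate, and this is where the work lies. \citet{sharp} separate two sources of noise, derive a recursion for the mean squared error, sum it by parts, estimate three sums, and absorb one of them into the left-hand side. They need a further induction to bound the error at a single iteration. Several later analyses unroll the recursion and estimate the resulting products of momentum weights.

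In this paper we replace that second part by one elementary observation. If $\alpha_t$ is the momentum weight and $n_t=1/\alpha_t$, then $n_t-1\le n_{t-1}$. This has the following consequences.
\begin{itemize}
\item The gradient sample and the rescaled Hessian correction form a single input, whose norm is at most an explicit constant $K$.
\item The mean squared error at iteration $t$ is at most $K^2/n_t$, as for an average of $n_t$ independent samples. The induction is one line long, and the error recursion is neither summed nor unrolled.
\item Theorem 1 of \citet{sharp} follows with smaller constants. Its factor $1/(3\alpha_0-2)$, which diverges at one end of the admissible range of $\alpha_0$, disappears.
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls the sample mean computation. Section~\ref{sec:algo} describes the algorithm and states the results. Section~\ref{sec:rel} compares the proof with earlier ones and credits the ideas it borrows, and Section~\ref{sec:con} concludes. The appendices contain complete proofs, which rely on no cited result.

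\section{Preliminaries}
\label{sec:pre}

\subsection{Notations and problem definition}

Fix a Markov decision process with initial distribution $\rho$, transition kernel $P$, reward $r$, discount factor $\gamma\in(0,1)$ and horizon $H$. Under a policy $\pi_\theta$ with $\theta\in\mathbb{R}^d$, a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has density
\[
p(\tau|\theta)=\rho(s_0)\prod_{h=0}^{H-1}\pi_\theta(a_h|s_h)\prod_{h=0}^{H-2}P(s_{h+1}|s_h,a_h).
\]
We write $\E_\theta$ for expectation under this density. The objective is $J(\theta)=\E_\theta[\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h)]$. With $\Psi_h(\tau)=\sum_{k=h}^{H-1}\gamma^k r(s_k,a_k)$, the gradient and Hessian estimators are
\begin{align*}
g(\tau;\theta)&=\sum_{h=0}^{H-1}\Psi_h(\tau)\nabla\log\pi_\theta(a_h|s_h),\\
B(\tau;\theta)&=g(\tau;\theta)\,\nabla\log p(\tau|\theta)^{\top}+\sum_{h=0}^{H-1}\Psi_h(\tau)\nabla^2\log\pi_\theta(a_h|s_h).
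\end{align*}
Norms are Euclidean for vectors and spectral for matrices.

\subsection{Variance reduction by averaging}
\label{sec:mean}

Let $m_n$ be the mean of independent centered vectors $\xi_1,\dots,\xi_n$ with $\E\|\xi_i\|^2\le K^2$. Then $nm_n=(n-1)m_{n-1}+\xi_n$, and the bound $\E\|m_n\|^2\le K^2/n$ follows by induction:
\[
n^2\,\E\|m_n\|^2\le (n-1)^2\frac{K^2}{n-1}+K^2=nK^2 .
\]
The step does not need the counts to be integers. Nor does it need the previous count, which appears in the denominator, to equal $n-1$: any count of at least $n-1$ will do. We shall apply the computation in this form.

\section{The SHARP Algorithm}
\label{sec:algo}

The inputs are a point $\theta_0$ and parameters $\alpha_0,\eta_0$. For $t\ge1$ put $\alpha_t=\alpha_0t^{-2/3}$ and $\eta_t=\eta_0t^{-2/3}$. The algorithm starts from $v_0=g(\tau_0;\theta_0)$ with $\tau_0\sim p(\cdot|\theta_0)$, and iterates
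\begin{align}
\theta_{t+1}&=\theta_t+\eta_tu_t,\qquad u_t=v_t/\|v_t\|, && t\ge0,\label{eq:step}\\
v_t&=(1-\alpha_t)\big(v_{t-1}+B(\tau_t^b;\theta_t^b)(\theta_t-\theta_{t-1})\big)+\alpha_tg(\tau_t;\theta_t), && t\ge1.\label{eq:v}
\end{align}
Here $\theta_t^b=b_t\theta_t+(1-b_t)\theta_{t-1}$ for a fresh uniform variable $b_t\in[0,1]$, and $\tau_t\sim p(\cdot|\theta_t)$ and $\tau_t^b\sim p(\cdot|\theta_t^b)$ are fresh trajectories. If $v_t=0$ we take $u_t=0$; any vector of norm at most one would serve equally well. A run of length $T$ outputs a uniformly chosen element of $\theta_0,\dots,\theta_{T-1}$. Since \eqref{eq:step} and \eqref{eq:v} do not involve $T$, we regard the sequences as defined for all $t$.

\subsection{Convergence Analysis}

We work under the two assumptions of \citet{sharp}.

\begin{assumption}[Bounded reward]\label{as:1}
There is $R_0>0$ with $|r(s,a)|\le R_0$ for all $s,a$.
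\end{assumption}

\begin{assumption}[Parameterization regularity]\label{as:2}
There are $G,L>0$ with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L$ for all $\theta,s,a$.
\end{assumption}

Define
\[
C_J=\frac{R_0}{1-\gamma},\qquad
\sigma_g=\frac{GR_0}{(1-\gamma)^2},\qquad
M=\frac{(HG^2+L)R_0}{(1-\gamma)^2}.
\]
The decision process enters the proof only through the following standard facts \citep[cf.][]{shen}, which we verify in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:1} and~\ref{as:2}, we have $|J|\le C_J$, $\|g\|\le\sigma_g$ and $\|B\|\le M$. Moreover, $\E_\theta[g(\tau;\theta)]=\nabla J(\theta)$ and $\E_\theta[B(\tau;\theta)]=\nabla^2J(\theta)$. In particular, $\nabla J$ is $M$-Lipschitz.
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\alpha_0\in[2/3,1]$ and $\eta_0>0$, and put $K=\sigma_g+M\eta_0/\alpha_0$. Then for every $t\ge1$,
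\begin{equation}\label{eq:var}
\E\|v_t-\nabla J(\theta_t)\|^2\le\alpha_tK^2,
\end{equation}
and for every $T\ge1$,
\begin{equation}\label{eq:main}
\E\Bigg[\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|\Bigg]\le\frac{3K\sqrt{\alpha_0}+2C_J/\eta_0}{T^{1/3}}+\frac{3M\eta_0}{2T^{2/3}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. A comparison of constants, carried out in Appendix~\ref{app:cor}, gives the original statement.

\begin{corollary}[Theorem 1 of \citealp{sharp}]\label{cor:orig}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for $\alpha_0\in(2/3,1]$, $\eta_0>0$ and $T\ge1$,
\begin{equation}\label{eq:orig}
\E\Bigg[\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|\Bigg]\le\frac{8\sqrt C+9C_J/\eta_0}{T^{1/3}}+\frac{6\sigma_B\eta_0}{T^{2/3}},
\end{equation}
where
\[
\sigma_B^2=\frac{(H^2G^4+L^2)R_0^2}{(1-\gamma)^4},\qquad
C=\frac{3\alpha_0}{3\alpha_0-2}\left(\frac{48\sigma_B^2\eta_0^2}{\alpha_0}+\Big(6\alpha_0+\frac1{\alpha_0}\Big)\sigma_g^2\right).
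\]
\end{corollary}

\begin{remark}\label{rem:output}
The output $\hat\theta$ is indexed by $0,\dots,T-1$, whereas the averages above run over $1,\dots,T$. Since $\|\nabla J(\theta_0)\|\le\sigma_g$, the shift adds at most $\sigma_g/T$ to \eqref{eq:main}, and the right-hand side of \eqref{eq:orig} still bounds $\E\|\nabla J(\hat\theta)\|$ (Appendix~\ref{app:cor}). A run uses $2T-1$ trajectories, so $O(\epsilon^{-3})$ trajectories give $\E\|\nabla J(\hat\theta)\|\le\epsilon$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:var} also gives the $O(t^{-2/3})$ decay of the estimation error, which \citet{sharp} prove by a separate argument. Here one induction serves both purposes.
\end{remark}

\section{Related Work}
\label{sec:rel}

The estimator \eqref{eq:v} descends from STORM \citep{storm} and from the Hessian-aided estimator of \citet{shen}. Its mean is computed by integrating the Hessian along a segment, as in \citet{shen}, \citet{zhang} and \citet{sharp}. Writing corrected momentum as an ordinary moving average of corrected gradients is a familiar device; see, for example, \citet{mars}. The progress inequality for a normalized step is due to \citet{cm}. The version we use, with constant $2$ and no case distinction, is also standard \citep{hubler,chayti}. We claim no novelty for these steps, or for the summation by parts of the objective values.

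The closest argument to ours is that of \citet{dahan}, in convex optimization. For the weights $\alpha_t=1/(t+1)$, they multiply the error by $t+1$ and obtain a martingale with increments of bounded variance. We borrow this rescaling. Their schedule is the equality case $n_t-1=n_{t-1}$. For the schedule of SHARP the rescaled error is no longer a martingale, and merely adding up the variances gives $O(t/n_t^2)=O(t^{-1/3})$, which is too weak. Carrying the bound $K^2/n_t$ through the induction retains the contraction that this sum discards.

A related averaging idea appears in \citet{jiang}. For $\alpha_t=1/\min\{t,s\}$ and a constant step size, that paper computes the coefficients of the unrolled estimator, controls the gradient noise through the largest coefficient, and bounds the correction noise by a second sum. \citet{chayti} unroll the error for $\alpha_t=\max\{\underline\alpha,2/(t+2)\}$ and obtain the rate $T^{-1/3}$ by tuning $\underline\alpha$ and the step size to $T$. For weights of order $t^{-2/3}$, an $O(t^{-2/3})$ error bound at each iteration already appears in Lemma 2 of \citet{zhang}, for a one-sample Frank--Wolfe method and with a more involved constant. The summation argument of \citet{sharp} parallels the analysis of simplified STORM+ by \citet{stormplus}. Table~\ref{tab} lists the arguments nearest to ours.

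\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Analysis & Momentum weight & Treatment of the estimation error\\\hline
\citet{sharp} & $\alpha_0t^{-2/3}$ & Sum by parts, bound three sums, absorb\\\hline
\citet{dahan} & $1/(t+1)$ & Rescale to an exact martingale\\\hline
\citet{chayti} & $\max\{\underline\alpha,2/(t+2)\}$ & Unroll, bound products and weighted sums\\\hline
\citet{jiang} & $1/\min\{t,s\}$ & Unroll, compute coefficients, bound two sums\\\hline
This paper & $\alpha_0t^{-2/3}$ & Rescale, then the sample mean induction\\\hline
\end{tabular}
\caption{Ways of bounding the error of a corrected momentum estimator. The three middle rows concern other algorithms and schedules, and do not give Corollary~\ref{cor:orig}.}
\label{tab}
\end{table}

SHARP has also been studied for other ends. \citet{fatkhullin} prove global convergence for Fisher-non-degenerate policies under different schedules, and \citet{khirirat} extend Hessian-corrected momentum to general norms and relaxed smoothness. We do not treat those settings.

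\section{Conclusion}
\label{sec:con}

The gradient estimate of SHARP obeys the same variance bound as an average of $1/\alpha_t$ bounded independent samples, and for the same reason. The hypothesis $\alpha_0\ge2/3$ serves only to ensure that this count grows by at most one per iteration. Combined with the standard progress inequality for normalized steps, this observation proves the convergence theorem with better constants.

\begin{thebibliography}{99}

\bibitem[Chayti and Jaggi(2026)]{chayti}
E.~M. Chayti and M.~Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

\bibitem[Cutkosky and Mehta(2020)]{cm}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Cutkosky and Orabona(2019)]{storm}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.

\bibitem[Dahan and Levy(2025)]{dahan}
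T.~Dahan and K.~Y. Levy. Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. In \emph{ICLR}, 2025. arXiv:2304.04172.

\bibitem[Fatkhullin et~al.(2023)]{fatkhullin}
I.~Fatkhullin, A.~Barakat, A.~Kireeva, and N.~He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. In \emph{ICML}, 2023. arXiv:2302.01734.

\bibitem[H\"ubler et~al.(2025)]{hubler}
F.~H\"ubler, I.~Fatkhullin, and N.~He. From gradient clipping to normalization for heavy tailed SGD. In \emph{AISTATS}, 2025.

\bibitem[Jiang(2026)]{jiang}
W.~Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2026.

\bibitem[Khirirat et~al.(2025)]{khirirat}
S.~Khirirat, A.~Sadiev, Y.~Demidovich, and P.~Richt\'arik. Better LMO-based momentum methods with second-order information. arXiv:2512.13227, 2025.

\bibitem[Levy et~al.(2021)]{stormplus}
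K.~Y. Levy, A.~Kavis, and V.~Cevher. STORM+: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.

\bibitem[Salehkaleybar et~al.(2022)]{sharp}
S.~Salehkaleybar, S.~Khorasani, N.~Kiyavash, N.~He, and P.~Thiran. Momentum-based policy gradient with second-order information. arXiv:2205.08253, 2022.

\bibitem[Shen et~al.(2019)]{shen}
Z.~Shen, A.~Ribeiro, H.~Hassani, H.~Qian, and C.~Mi. Hessian aided policy gradient. In \emph{ICML}, 2019.

\bibitem[Yuan et~al.(2024)]{mars}
H.~Yuan, Y.~Liu, S.~Wu, X.~Zhou, and Q.~Gu. MARS: Unleashing the power of variance reduction for training large models. arXiv:2411.10438, 2024.

\bibitem[Zhang et~al.(2020)]{zhang}
M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, and A.~Karbasi. One sample stochastic Frank--Wolfe. In \emph{AISTATS}, 2020. arXiv:1910.04322.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}
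\label{app:main}

Write $\epsilon_t=v_t-\nabla J(\theta_t)$. Set $n_0=1$ and $n_t=1/\alpha_t=t^{2/3}/\alpha_0$ for $t\ge1$, so that $n_t\eta_t\le\eta_0/\alpha_0$ for all $t\ge0$. Since $1\le n_1\le3/2$ and $x^{2/3}/\alpha_0$ has slope in $(0,1]$ for $x\ge1$,
\begin{equation}\label{eq:count}
0\le n_t-1\le n_{t-1}\qquad(t\ge1).
\end{equation}

\paragraph{Proof of \eqref{eq:var}.}
Multiplying \eqref{eq:v} by $n_t$ gives
\[
n_tv_t=(n_t-1)v_{t-1}+Y_t,\qquad
Y_t:=g(\tau_t;\theta_t)+(n_t-1)B(\tau_t^b;\theta_t^b)(\theta_t-\theta_{t-1}).
\]
By Lemma~\ref{lem:basic} and \eqref{eq:count}, $\|Y_t\|\le\sigma_g+Mn_{t-1}\eta_{t-1}\le K$.

Let $\bar Y_t$ be the conditional mean of $Y_t$ given the samples of iterations $0,\dots,t-1$, which determine $\theta_{t-1}$, $\theta_t$ and $\epsilon_{t-1}$. The Hessian-vector product has conditional mean
\[
\int_0^1\nabla^2J\big(b\theta_t+(1-b)\theta_{t-1}\big)(\theta_t-\theta_{t-1})\,db=\nabla J(\theta_t)-\nabla J(\theta_{t-1}).
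\]
Hence $\bar Y_t=n_t\nabla J(\theta_t)-(n_t-1)\nabla J(\theta_{t-1})$, and therefore
\[
n_t\epsilon_t=(n_t-1)\epsilon_{t-1}+(Y_t-\bar Y_t).
\]
The last term is conditionally centered, so it is orthogonal to $\epsilon_{t-1}$ in $L^2$. Its mean square is at most $\E\|Y_t\|^2\le K^2$.

Now $\E\|\epsilon_0\|^2\le\E\|v_0\|^2\le K^2/n_0$. If $\E\|\epsilon_{t-1}\|^2\le K^2/n_{t-1}$, then by \eqref{eq:count},
\[
n_t^2\,\E\|\epsilon_t\|^2\le(n_t-1)^2\frac{K^2}{n_{t-1}}+K^2\le(n_t-1)K^2+K^2=n_tK^2.
\]
Thus $\E\|\epsilon_t\|^2\le K^2/n_t$ for all $t$, which is \eqref{eq:var}.

\paragraph{Proof of \eqref{eq:main}.}
Since $\langle v_t,u_t\rangle=\|v_t\|$ and $\|u_t\|\le1$, we have $\langle\nabla J(\theta_t),u_t\rangle\ge\|v_t\|-\|\epsilon_t\|\ge\|\nabla J(\theta_t)\|-2\|\epsilon_t\|$. Since $\nabla J$ is $M$-Lipschitz, $J(\theta_{t+1})-J(\theta_t)\ge\eta_t\langle\nabla J(\theta_t),u_t\rangle-M\eta_t^2/2$. Together these give
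\begin{equation}\label{eq:ascent}
\|\nabla J(\theta_t)\|\le\frac{J(\theta_{t+1})-J(\theta_t)}{\eta_t}+2\|\epsilon_t\|+\frac{M\eta_t}{2}.
\end{equation}
We sum over $t=1,\dots,T$. For the first term, summation by parts and $|J|\le C_J$ give
\[
\sum_{t=1}^Tt^{2/3}\big(J(\theta_{t+1})-J(\theta_t)\big)
=\sum_{t=1}^T\big(t^{2/3}-(t-1)^{2/3}\big)\big(J(\theta_{T+1})-J(\theta_t)\big)\le2C_JT^{2/3}.
\]
For the second, \eqref{eq:var} gives $\E\|\epsilon_t\|\le K\sqrt{\alpha_0}\,t^{-1/3}$. Using $\sum_{t=1}^Tt^{-q}\le T^{1-q}/(1-q)$ with $q=1/3$ and $q=2/3$, we obtain from \eqref{eq:ascent}
\[
\sum_{t=1}^T\E\|\nabla J(\theta_t)\|\le\frac{2C_J}{\eta_0}T^{2/3}+3K\sqrt{\alpha_0}\,T^{2/3}+\frac{3M\eta_0}{2}T^{1/3}.
\]
Division by $T$ gives \eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor:orig} and Remark~\ref{rem:output}}
\label{app:cor}

The inequality $(x+y)^2\le2x^2+2y^2$ gives $M^2\le2\sigma_B^2$, and then
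\[
9\alpha_0K^2\le18\alpha_0\sigma_g^2+\frac{36\sigma_B^2\eta_0^2}{\alpha_0}\le C,
\]
where the last step uses $3\alpha_0/(3\alpha_0-2)\ge3$ for $\alpha_0\in(2/3,1]$. So the right-hand side of \eqref{eq:main} is at most
\[
\frac{\sqrt C+2C_J/\eta_0}{T^{1/3}}+\frac{3\sigma_B\eta_0}{T^{2/3}},
\]
which proves \eqref{eq:orig}. Since $\sigma_g\le\sqrt C$, adding $\sigma_g/T$ raises the coefficient of $\sqrt C$ from $1$ to at most $2$. This proves Remark~\ref{rem:output}. \qed

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:lemma}

We have $|\Psi_h|\le R_0\gamma^h/(1-\gamma)$. Hence $|J(\theta)|=|\E_\theta\Psi_0|\le C_J$ and $\sum_h|\Psi_h|\le R_0/(1-\gamma)^2$. Also, $\nabla\log p(\tau|\theta)=\sum_h\nabla\log\pi_\theta(a_h|s_h)$ has norm at most $HG$. The triangle inequality now gives $\|g\|\le\sigma_g$ and $\|B\|\le HG\sigma_g+LR_0/(1-\gamma)^2=M$.

The reward at time $k$ depends only on $(s_0,a_0,\dots,s_k,a_k)$, and the log-density of this prefix has gradient $\sum_{h\le k}\nabla\log\pi_\theta(a_h|s_h)$. Differentiating under the integral sign,
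\[
\nabla J(\theta)=\E_\theta\Bigg[\sum_{k=0}^{H-1}\gamma^kr(s_k,a_k)\sum_{h=0}^{k}\nabla\log\pi_\theta(a_h|s_h)\Bigg]=\E_\theta[g(\tau;\theta)].
\]
The Jacobian of $\theta\mapsto g(\tau;\theta)p(\tau|\theta)$ is $B(\tau;\theta)p(\tau|\theta)$, so a second differentiation gives $\nabla^2J(\theta)=\E_\theta[B(\tau;\theta)]$. Dominated convergence justifies both differentiations. Indeed, each differentiated integrand is a bounded multiple of a trajectory or prefix density, and on the unit ball around $\theta$ that density is at most $e^{HG}$ times its value at $\theta$. Finally, $\|\nabla^2J\|\le M$ everywhere, so $\nabla J$ is $M$-Lipschitz. \qed

\end{document}
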